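# Optimal Risk Bounds in Regression from the Modulus of Continuity and the Network Size

Claude

*Autonomous unpublished manuscript*

**Key-words:** Model selection, Regression, Modulus of continuity, Pseudo-dimension, Fast rates

## Abstract

This paper determines, up to absolute constants, the smallest penalty for which the bound "expected risk ≤ (1+η) × empirical risk + penalty" holds for a trained regression model. The penalty may use the modulus of continuity of the trained function and the pseudo-dimension $p$ of the network. The answer is an explicit weighted sum of values of the modulus. It is optimal for every input dimension $d$, concave modulus, network size, sample size $N$, and $N^{-1/2}\le\eta\le1$. For a Lipschitz function and $\eta=1$ it has the order $p^{1-1/d}/N$, whereas the size alone gives $(p/N)\ln(eN/p)$ and the modulus alone gives $N^{-1/d}$. The result improves the risk bound of Koo and Kil and yields a model selection criterion with an oracle inequality.

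## 1 Introduction

To choose among trained regression models, one has to know how far the expected risk of each can exceed its empirical risk. Structural risk minimization [3] measures this distance by the size of the network, and Li et al. [4] found the optimal bound of this kind. Such a bound cannot tell a smooth trained function from a rough one in the same network. Koo and Kil [1, 2] therefore proposed to use the modulus of continuity (MC) of the trained function. The main theorem of [1] concerns one input variable, contains a term which does not vanish as the sample grows, and is proved as though the function were chosen before the samples. The extension to several variables, and the scale at which the MC should be evaluated, are left there as future work.

Later bounds use the Lipschitz constant [5], robustness [6], local Lipschitz constants [7], or average smoothness [8]. They do not profit from a small network, and their rates deteriorate with the input dimension. Bubeck and Sellke [9] combined the number of parameters with the Lipschitz constant in an additive bound for isoperimetric input distributions. The fat-shattering bounds of Rudelson and Vershynin [10] and Alon et al. [11] can also take both kinds of information into account. They too are additive, and they concern a smoothness class fixed in advance.

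Here we find the exact order of the best distribution-free bound which uses both the size and the MC. We do so for the whole range of multipliers $1+\eta$ of the empirical risk, from the additive bound of order $N^{-1/2}$ to the multiplicative bound of order $1/N$. The MC is measured after training, and the constants do not depend on the input dimension.

Section 2 describes the setting and the earlier bounds. The new bound and the resulting criterion are derived in section 3. Section 4 evaluates the penalty for common estimation functions, section 5 proves the matching lower bound, and section 6 concludes.

## 2 Risk Bounds for Regression Models

Let $X=[0,1]^d$ carry the maximum norm $|\cdot|$. Let $(x_i,y_i)$, $i=1,\dots,N$, be i.i.d. samples from a distribution $P$ on $X\times\mathbb R$. The expected and empirical risks in the $L_1$ sense are

$$R(g)=E|y-g(x)|,\qquad R_{emp}(g)=\frac1N\sum_{i=1}^N|y_i-g(x_i)|.$$

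The MC of $g\in C(X)$ is $\omega(g,h)=\max_{|x-x'|\le h}|g(x)-g(x')|$. It is a semi-norm in $g$ and is sub-additive in $h$. In particular,

$$\omega(g,2h)\le2\omega(g,h),\qquad \omega(g,\lambda h)\le2\lambda\,\omega(g,h)\quad(\lambda\ge1).\tag{1}$$

The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

Theorem 1 of [1] takes $d=1$, $y=f(x)+\epsilon$ with centered noise of variance $\sigma^2$, and $f_n=\sum_{k=1}^nw_k\phi_k$. It asserts that, with probability at least $1-\delta_1-\delta_2$,

$$R(f_n)\le R_{emp}(f_n)+\frac1{N^2}\sum_{i,j}\big(|y_i-y_j|+|f_n(x_i)-f_n(x_j)|\big)+\big(\omega(f_n,h)+C_0\big)\sqrt{\frac{\ln(2/\delta_1)}{2N}}.\tag{2}$$

Here $h$ is a distance determined by the samples, and $C_0=|f_n(x_0)-f_n(x_0')|+2\|f\|_\infty+2\sigma/\sqrt{\delta_2}$ for two sample points $x_0,x_0'$.

The double sum in (2) generally has a positive limit. Moreover, (2) can fail when the weights are trained. Let $x$ be uniform and $y=0$, and let the $\phi_k$ be tents of height one on $n=2N$ equal intervals. Give weight one to the tents whose intervals contain no sample, and weight zero to the others. Then $R(f_n)\ge1/4$, while the right side of (2) is at most $\sqrt{\ln(2/\delta_1)/(2N)}$.

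We measure the size of a network by its pseudo-dimension. For a class $F$, this is the largest number of points $z_i$, with thresholds $b_i$, at which the indicators of $g(z_i)>b_i$, $g\in F$, take all possible patterns. It is at most $n$ for $n$ fixed basis functions. It does not increase when we subtract a fixed function, change the sign, or apply a nondecreasing map to the output.

For an integer $1\le p\le N$, we say that $F$ **has size $p$** if its pseudo-dimension is at most $p$, or if $p=N$. Thus every class has size $N$.

If outputs and functions are bounded by $B$ and $\eta^2N\ge p$, the theorem of Li et al. [4] gives, at a fixed confidence level,

$$R(g)\le(1+\eta)R_{emp}(g)+\frac{CBp}{\eta N}\ln\frac{e\eta^2N}{p}.\tag{3}$$

For 1-Lipschitz functions with no restriction on the size, the known additive penalties have the orders $N^{-1/2}$, $\sqrt{\ln N/N}$ and $N^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$ respectively [5, 12, 13]. Both (3) and these rates are special cases of the next theorem.

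## 3 Risk Bounds Based on the Modulus of Continuity

Fix $\eta\in[N^{-1/2},1]$ and put

$$k=\eta^2N,\quad m=\min\{p,k\},\quad J=\big\lfloor|\log_2(k/p)|\big\rfloor,\quad t_j=2^jm,\quad h_j=t_j^{-1/d}.$$

The numbers $t_0,\dots,t_J$ lie between $p$ and $k$. Our penalty is

$$\Omega_\eta(g)=\frac m{\eta N}\sum_{j=0}^J\gamma_j\,\omega(g,h_j),\qquad
\gamma_j=\begin{cases}1,&p<k,\\ 2^{j/2},&p\ge k,\ d\ne2,\\ 2^{j/2}/\sqrt{J-j+1},&p\ge k,\ d=2.\end{cases}\tag{4}$$

**Theorem 1** *Let $F\subset C(X)$ be a class of size $p$, fixed before sampling, whose members satisfy $|g|\le B$. Let $P$ be any distribution with $\sigma_B^2=E(|y|-B)_+^2<\infty$, and let $\delta_1,\delta_2\in(0,1)$. With probability at least $1-\delta_1-\delta_2$, every $g\in F$ satisfies*

$$|R(g)-R_{emp}(g)|\le\eta\min\{R(g),R_{emp}(g),2B\}+C\,\Omega_\eta(g)+\frac{CB\ln(e/\delta_1)}{\eta N}+\frac{\sigma_B}{\sqrt{N\delta_2}}.\tag{5}$$

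In the model of [1] we have $\sigma_B\le\sigma$ whenever $B\ge\|f\|_\infty$. The condition $|g|\le B$ is met by clipping the output, which increases neither the size nor the MC.

The proof uses Rademacher averages with a negative offset, as in [14, 15], and the reweighting method of [16]. The use of small envelopes to save a logarithm is in the spirit of [17]. Throughout, $s=(s_1,\dots,s_N)$ is a vector of independent uniform signs. Besides Sauer's lemma and the Efron–Stein inequality, we need the following known results.

**(a)** Let $V\subset[-1,1]^N$ have pseudo-dimension at most $p$. Suppose that its members vanish outside an index set $S$ and satisfy $\|v\|_2^2\le\rho\le|S|$. Then
$$E\sup_{v\in V}\langle s,v\rangle\le C\sqrt{\rho\,p\ln(e|S|/\rho)}.$$
This is Dudley's integral combined with the covering bound $(C/\varepsilon)^{Cp}$ at radius $\varepsilon\sqrt{|S|}$ [18, Corollary 2.2.8 and Theorem 2.6.7].

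**(b)** This supremum exceeds its mean by more than $\sqrt{8\rho z}$ with probability at most $e^{-z}$ [19, Theorem 6.10].

**(c)** For a bounded set $V$, 1-Lipschitz maps $\varphi_i$, and a bounded functional $b$,
$$E\sup_V\Big[\sum_is_i\varphi_i(v_i)+b(v)\Big]\le E\sup_V\big[\langle s,v\rangle+b(v)\big].$$
This is the contraction principle in the form of [20].

**(d)** Let $Z=\sup_\ell|P\ell-P_N\ell|$, where $P_N$ is the empirical measure and $\ell$ ranges over a separable class with $0\le\ell\le b$ and $P\ell^2\le v$. Then $EZ\le2E\sup_\ell|N^{-1}\sum_is_i\ell(x_i,y_i)|$. Also, $Z\le2EZ+C\sqrt{vz/N}+Cbz/N$ with probability at least $1-e^{-z}$. These are symmetrization and Talagrand's inequality [19, Chapters 11 and 12].

**(e)** Any two nodes of the $r\times r$ grid graph are joined by a unit flow $\varphi$ with $\|\varphi\|_2^2\le C\ln(er)$ [21].

**Lemma 1** *Let $V_1,\dots,V_M$ be as in (a), with parameters $(S_l,\rho_l)$, and let $D\ge\ln M+p\max_l\ln(e|S_l|/\rho_l)$. For each $\beta>0$ there is a random variable $\xi\ge0$ with $E\xi\le Ce^{-D}/\beta$ such that*

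$$\langle s,v\rangle\le\beta\rho_l+CD/\beta+\xi\qquad\text{for all }l\text{ and all }v\in V_l.$$

**Proof.** Apply (a), and apply (b) with $z+D+\ln M$ in place of $z$. With probability at least $1-e^{-D-z}$, every $l$ satisfies
$$\sup_{V_l}\langle s,v\rangle\le C\sqrt{\rho_l(D+z)}\le\beta\rho_l+C(D+z)/\beta.$$
Integrating over $z\ge0$ gives the claim. □

Families with $S_l=\emptyset$ contain only the zero vector and may be added freely. The next lemma treats all coarse scales in one step, by Lindley's recursion for a queue [22].

**Lemma 2** *Divide the indices into groups $Q_1,\dots,Q_K$, some possibly empty. Let $W$ be the set of $w\in[0,b]^K$ with $|w_l-w_{l+1}|\le a$ for all $l<K$. For $\beta>0$,*

$$E\sup_{w\in W}\sum_{l=1}^Kw_l\sum_{i\in Q_l}(s_i-\beta)\le\frac{Ka+b}{2\beta}.$$

**Proof.** Put $Y_l=\sum_{i\in Q_l}(s_i-\beta)$, $\Phi_0=0$ and $\Phi_l=(\Phi_{l-1}+Y_l)_+$. Since $w_l\ge0$,

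$$\sum_lw_lY_l\le\sum_lw_l(\Phi_l-\Phi_{l-1})\le a\sum_{l<K}\Phi_l+b\,\Phi_K.$$

Now $\Phi_l=\max_{0\le r\le l}(Y_{r+1}+\dots+Y_l)$ is at most the maximum of a random walk with steps $s_i-\beta$. Since $Ee^{2\beta(s_i-\beta)}\le1$, the maximal inequality for supermartingales gives $\Pr\{\Phi_l\ge z\}\le e^{-2\beta z}$. Hence $E\Phi_l\le1/(2\beta)$. □

For fixed inputs, write $\langle s,u\rangle=\sum_is_iu(x_i)$ and $\|u\|_1=\sum_i|u(x_i)|$. The main estimate is the following.

**Lemma 3** *Let $\theta=\eta/100$ and $T\ge B/\eta$. Let $U\subset C(X)$ have size $p$, and suppose that $0\le u\le2B$ and $N\Omega_\eta(u)\le T$ for all $u\in U$. Then, for any fixed inputs,*

$$E\sup_{u\in U}\big[\langle s,u\rangle-\theta\|u\|_1\big]\le CT.$$

**Proof.** There are finitely many sign vectors, so we may assume that $U$ is finite.

At level $j$, partition $X$ into dyadic cubes of side $\Delta_j=2^{-\lfloor(\log_2t_j)/d\rfloor}<2h_j$. These partitions are nested, and level $j$ has at most $t_j$ cells. List the cells of each level so that consecutive cells share a face. Let $q_j(x)$ be the lowest corner of the cell containing $x$.

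Put $e_j=2\omega(u,h_j)$. By (1), $e_j$ bounds the oscillation of $u$ in a cell and its change between neighboring corners. The hypothesis says that

$$\sum_{j=0}^J\gamma_je_j\le2T\eta/m.\tag{6}$$

**Case 1: $p<k$.** Put $a=2T\eta/p$, so that $\sum_je_j\le a$, and put $\beta=\theta/7$. Write $u=w+\min\{u,3a\}$, where $w=(u-3a)_+$.

*The upper part.* Define
$$\bar w=a\lfloor(w\circ q_0)/a\rfloor,\qquad S=\{i:u(q_0x_i)>2a\}.$$
Since $e_0\le a$, we have $|w-\bar w|\le2a$ and $0\le\bar w\le u$. Both $w$ and $\bar w$ vanish at the inputs outside $S$. At the inputs in $S$ we have $u>a$, so $a|S|\le\|u\|_1$.

The integer $\bar w/a$ changes by at most one between consecutive cells. Hence there are at most $6^p(1+2B/a)$ possible pairs $(S,\bar w)$. For a given pair, the vectors $(w-\bar w)/(2a)$ satisfy (a) with $\rho=|S|$. Lemma 1 with $D=C(p+B/a)$ gives
$$E\sup_u\big[\langle s,w-\bar w\rangle-2\beta\|u\|_1\big]\le C(ap+B)/\beta\le CT.$$
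Lemma 2 gives
$$E\sup_u\big[\langle s,\bar w\rangle-\beta\|u\|_1\big]\le(pa+2B)/(2\beta)\le CT.$$

*The lower part.* Let $A_\tau=\{i:u(x_i)>\tau\}$. Then
$$\langle s,\min\{u,3a\}\rangle=\int_0^{3a}\langle s,1_{A_\tau}\rangle\,d\tau.$$
Let $j(\tau)$ be the number of indices $j\in\{0,\dots,J\}$ with $e_j>\tau/4$. Fix $\tau$ and group the functions $u$ by the value $j=j(\tau)$.

Suppose that $j\le J$. The $e_j$ are nonincreasing, so $e_j\le\tau/4$. Thus the set $S=\{i:u(q_jx_i)>3\tau/4\}$ satisfies
$$A_\tau\subset S\subset A_{\tau/2}.$$
This set is determined by thresholding $u$ at no more than $2^jp$ corners. By Sauer's lemma it has at most $(e2^j)^p$ possible values. For each value the vectors $1_{A_\tau}$ satisfy (a) with $\rho=|S|$. Hence Lemma 1 applies with $D=Cp(j+1)$.

Suppose that $j=J+1$. Take $S_l$ to be the set of all indices and $\rho_l=\min\{N,2^lp/\eta^2\}$ for $0\le l\le J+1$. Then $N/\rho_l<2^{J+1}$ and $\rho_{J+1}=N$. Every $A_\tau$ satisfies $|A_\tau|\le\rho_l\le2|A_\tau|+p/\eta^2$ for some $l$. Again Lemma 1 applies with $D=Cp(j+1)$.

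Let $\xi_\tau$ be the sum over $j$ of the variables supplied by Lemma 1. The factors $e^{-D}$ are summable, so $E\xi_\tau\le C/\eta$. For all $u\in U$ we have obtained
$$\langle s,1_{A_\tau}\rangle\le2\beta|A_{\tau/2}|+Cp\,(j(\tau)+1)/\eta+\xi_\tau.$$
Integrate this over $0<\tau<3a$, using
$$\int_0^\infty|A_{\tau/2}|\,d\tau=2\|u\|_1,\qquad\int_0^\infty j(\tau)\,d\tau=4\sum_je_j\le4a.$$
The result is
$$E\sup_u\big[\langle s,\min\{u,3a\}\rangle-4\beta\|u\|_1\big]\le Cpa/\eta\le CT.$$
The three offsets $2\beta$, $\beta$ and $4\beta$ add up to $\theta$, which settles Case 1.

**Case 2: $p\ge k$.** Now $m/\eta=\eta N=\sqrt{Nk}$ and $p/2<t_J\le p$. From (6),
$$e_J\le a:=\frac{2T}{\sqrt{Nt_J}},\qquad e_0\le\frac{4T}{\eta N}.$$
For $d=2$ the second inequality uses $e_0\le2\cdot2^{J/2}e_J$, which follows from (1). We decompose

$$\langle s,u\rangle-\theta\|u\|_1\le\langle s,u-u\circ q_J\rangle+\langle s,u\circ q_J-u\circ q_0\rangle+\sum_i(s_i-\theta)u(q_0x_i)+\theta Ne_0.\tag{7}$$

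The fourth term is at most $T$. By Lemma 2, the expected supremum of the third is at most $(4T\eta+2B)/(2\theta)\le CT$. For the first two terms we use a consequence of the Cauchy–Schwarz inequality:

$$E\sup\{\langle s,v\rangle:|v|\le1,\ v\text{ constant on the cells of level }j\}\le\sqrt{t_jN}.\tag{8}$$

*The first term.* Put $\bar u=a\lfloor(u\circ q_J)/a\rfloor$. By (8), the difference $\bar u-u\circ q_J$ contributes at most $a\sqrt{t_JN}=2T$. As in Case 1, $|u-\bar u|\le2a$, and there are at most $3^p(1+2B/a)$ possible functions $\bar u$. Apply Lemma 1 to $(u-\bar u)/(2a)$ with $\rho_l=N$ and $\beta=\sqrt{p/N}\ge\eta$. This gives
$$E\sup_u\langle s,u-\bar u\rangle\le Ca\sqrt{pN}+CB/\eta\le CT.$$

*The second term.* We descend from level $J$ to level $0$ in steps $j\to j'$. If $d\ne2$, each step has $j'=j-1$. If $d=2$, we visit the positive levels among $J+1-2^\nu$, $\nu=0,1,\dots$, and then level $0$.

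For a step $j\to j'$, define
$$Z_j=\sup_v\sum_is_i\big(v(q_jx_i)-v(q_{j'}x_i)\big),$$
where $v$ ranges over the $(1/\Delta_j)$-Lipschitz functions on the corners of level $j$. Then $\langle s,u\circ q_j-u\circ q_{j'}\rangle\le e_jZ_j$. Each coefficient in $Z_j$ is bounded by $r=\Delta_{j'}/\Delta_j\le2\cdot2^{(j-j')/d}$. We claim that

$$EZ_j\le C\sqrt{(j-j')t_jN},\qquad \mathrm{Var}\,Z_j\le Nr^2\le CNt_j/t_{j'}.\tag{9}$$

The variance bound is the Efron–Stein inequality. For $j'=j-1$, the bound on the mean follows from (8).

For longer steps we have $d=2$, and we use a discrete form of the energy argument for planar matching (compare [13]). The corners $q_jx_i$ and $q_{j'}x_i$ belong to a common $r\times r$ subgrid. By (e), the $i$th coefficient equals $\langle\nabla v,\varphi_i\rangle$, where $\nabla v$ is the vector of differences along edges and $\|\varphi_i\|_2^2\le C(j-j')$. Since $\|\nabla v\|_2^2\le2t_j$, we get $Z_j\le\sqrt{2t_j}\,\|\sum_is_i\varphi_i\|_2$. Taking expectations proves (9).

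Let $A$ be the maximum of $Z_j/\sqrt{(j-j')t_jN}$ over all steps. By (9), $EA\le C+C\sum_{j'}t_{j'}^{-1/2}\le C$. The second term of (7) is at most

$$A\sqrt{Nk}\sum_{\text{steps}}\sqrt{j-j'}\;2^{j/2}e_j.\tag{10}$$

For $d\ne2$, the sum is at most $\sum_j\gamma_je_j$.

For $d=2$, the step from $j=J+1-2^\nu$ has length at most $2^\nu$. By (1), $2^{j/2}e_j\le2\cdot2^{l/2}e_l$ for $l\ge j$. Hence the summand of this step is at most $4\sum_l\gamma_le_l$, where $l$ ranges over $2^{\nu-1}<J-l+1\le2^\nu$. These ranges are disjoint.

In both cases (6) bounds (10) by $8AT$, and the lemma follows. □

**Proof of Theorem 1.** Let $\bar y$ be $y$ clipped to $[-B,B]$, and put $\ell_g=|\bar y-g(x)|\in[0,2B]$. Then
$$|y-g(x)|=(|y|-B)_++\ell_g.$$
The first summand does not depend on $g$. By Chebyshev's inequality, its empirical and true means differ by at most $\sigma_B/\sqrt{N\delta_2}$ with probability at least $1-\delta_2$. It remains to treat $\ell_g$.

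Fix $T\ge B/\eta$ such that $F_T=\{g\in F:N\Omega_\eta(g)\le T\}$ is nonempty. Condition on the samples, and choose $g^*\in F_T$ with $\|\ell_{g^*}\|_1\le\inf_{F_T}\|\ell_g\|_1+B$. For $u=g-g^*$ with $g\in F_T$, the triangle inequality gives $\|u\|_1+\|\ell_{g^*}\|_1\le3\|\ell_g\|_1+2B$. Therefore

$$\langle s,\ell_g\rangle-3\theta\|\ell_g\|_1\le\big[\langle s,\ell_g-\ell_{g^*}\rangle-\theta\|u\|_1\big]+\big[\langle s,\ell_{g^*}\rangle-\theta\|\ell_{g^*}\|_1\big]+2\theta B.$$

The supremum of the first bracket is nonnegative. By (c), its mean is at most $E\sup_u[\langle s,u\rangle-\theta\|u\|_1]$. The positive parts of the functions $u$ form a class of size $p$ with $N\Omega_\eta\le2T$, and so do the negative parts. Lemma 3, applied with $s$ and with $-s$, bounds this mean by $CT$.

The positive part of the second bracket has mean at most $B/(2\theta)$. This follows from $(z-b)_+\le z^2/(4b)$ and $E\langle s,\ell_{g^*}\rangle^2\le2B\|\ell_{g^*}\|_1$. By the symmetry of $s$, we conclude that

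$$E\sup_{g\in F_T}\big(|\langle s,\ell_g\rangle|-3\theta\|\ell_g\|_1\big)_+\le CT.\tag{11}$$

For $\rho>0$, put
$$\ell_g'=\frac{\rho\,\ell_g}{\max\{\rho,P\ell_g\}},\qquad Z=\sup_{g\in F_T}|P\ell'_g-P_N\ell_g'|.$$
This class is separable because $C(X)$ is. The multipliers lie in $[0,1]$, so (11) also holds for $\ell_g'$. Moreover, $P_N\ell_g'\le\rho+Z$ and $P(\ell_g')^2\le2B\rho$.

Symmetrization gives $EZ\le CT/N+6\theta(\rho+EZ)$, and hence $EZ\le CT/N+\eta\rho/15$. By (d), with probability at least $1-e^{-z}$,
$$Z\le\frac{\eta\rho}4+\frac{C_1(T+Bz/\eta)}N,$$
where $C_1$ is absolute. Choose $\rho=4C_1(T+Bz/\eta)/(\eta N)$. On this event $Z\le\eta\rho/2$, that is,
$$|P\ell_g-P_N\ell_g|\le\tfrac\eta2\max\{\rho,P\ell_g\}\qquad(g\in F_T).$$
If $P\ell_g\ge\rho$, this implies $P\ell_g\le2P_N\ell_g$. In either case,
$$|P\ell_g-P_N\ell_g|\le\eta\min\{P\ell_g,P_N\ell_g\}+2C_1(T+Bz/\eta)/N.$$

Apply this with $T_l=2^lB/\eta$ and $z_l=\ln(2^{l+1}/\delta_1)$ for $l=0,1,\dots$. The failure probabilities sum to at most $\delta_1$. For a given $g$, take the least $l$ with $g\in F_{T_l}$. Then
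$$T_l\le B/\eta+2N\Omega_\eta(g),\qquad Bz_l/\eta\le T_l+B\ln(e/\delta_1)/\eta.$$
Since $\ell_g\le\min\{|y-g(x)|,2B\}$, we obtain (5). □

The theorem holds for all members of $F$ at once, so it covers the output of any learning algorithm. Inserting the crude estimate $\omega(g,h)\le2B$ recovers (3). A small value of $\eta$ gives the direct replacement for (2).

**Corollary 1** *Let $\Omega_*$ denote the penalty (4) at $\eta=N^{-1/2}$, and suppose that $\ln(e/\delta_1)\le N$. Under the assumptions of Theorem 1, with probability at least $1-\delta_1-\delta_2$, every $g\in F$ satisfies*

$$|R(g)-R_{emp}(g)|\le C\,\Omega_*(g)+CB\sqrt{\frac{\ln(e/\delta_1)}N}+\frac{\sigma_B}{\sqrt{N\delta_2}}.\tag{12}$$

*For $d\ge3$ we have $\Omega_*(g)\le C\,\omega(g,p^{-1/d})\sqrt{p/N}$.*

**Proof.** Take $\eta=\sqrt{\ln(e/\delta_1)/N}$ in (5). It suffices to show that $\Omega_\eta\le C\Omega_*$.

If $p\ge k$, the term of (4) with index $J-i$ is $\sqrt{t_{J-i}/N}\,\omega(g,h_{J-i})$, divided by $\sqrt{i+1}$ when $d=2$. Here $2^{-i-1}p<t_{J-i}\le2^{-i}p$ for every $\eta$. By (1), this term is comparable to the corresponding term of $\Omega_*$, and $\Omega_*$ has at least as many terms.

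If $p<k$, then $\Omega_\eta(g)\le(J+1)2^{-J/2}\sqrt{p/N}\,\omega(g,p^{-1/d})$. This is at most a constant times the last term of $\Omega_*$.

Finally, for $d\ge3$ and $p\ge k$, (1) bounds the term with index $J-i$ by $C2^{-i/6}\sqrt{p/N}\,\omega(g,p^{-1/d})$. Summing over $i$ gives the last assertion. □

The double sum of (2) is absent from (12). For $d\ge3$ the MC is still evaluated at one scale and multiplied by a factor of order $N^{-1/2}$. That scale is $p^{-1/d}$, so it is set by the network and not by the spacing of the samples.

For model selection, let $f_1,\dots,f_K$ be trained in $K$ networks as in Theorem 1, each with its own size. In analogy with the modulus of continuity information criterion of [1], define

$$\mathrm{MCIC}_\eta(n)=(1+\eta)R_{emp}(f_n)+C\,\Omega_\eta(f_n),$$

where $C$ is the constant in (5).

**Corollary 2** *Let $\hat n$ minimize $\mathrm{MCIC}_\eta$, and put $\Delta=CB\ln(eK/\delta_1)/(\eta N)+\sigma_B/\sqrt{N\delta_2}$. With probability at least $1-\delta_1-\delta_2$,*

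$$R(f_{\hat n})\le\min_n\big[(1+\eta)^2R(f_n)+3C\,\Omega_\eta(f_n)\big]+3\Delta.$$

**Proof.** Apply Theorem 1 to each network with $\delta_1/K$. The Chebyshev event is common to all of them. For every $n$, we get $R(f_{\hat n})\le\mathrm{MCIC}_\eta(n)+\Delta$ and $R_{emp}(f_n)\le(1+\eta)R(f_n)+C\Omega_\eta(f_n)+\Delta$. Combine these two inequalities. □

## 4 Penalty Terms for Estimation Functions

To use (4), one needs upper bounds on the size and on the MC.

**Case 1: fixed basis functions.** For $f_n=\sum_{l=1}^nw_l\phi_l$ we may take $p=\min\{n,N\}$. As in [1], $\omega(f_n,h)\le Lh$ with $L=\sum_l|w_l|\,\mathrm{Lip}(\phi_l)$. This covers trigonometric, Gaussian and sigmoid bases.

**Case 2: trained hidden layers.** A ReLU network with $W$ weights and $D$ layers has pseudo-dimension $O(WD\ln W)$ [23]. Any bound $L$ on the Lipschitz constant of the trained network may be used.

Substituting $Lh$ for the MC in (4) gives the following orders, with constants depending only on $d$.

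| | $\eta\ge\sqrt{p/N}$ | $\eta<\sqrt{p/N}$ |
|---|---|---|
| $d=1$ | $L/(\eta N)$ | $L/(\eta N)$ |
| $d=2$ | $L\sqrt p/(\eta N)$ | $L\sqrt{\ln(ep/(\eta^2N))/N}$ |
| $d\ge3$ | $Lp^{1-1/d}/(\eta N)$ | $Lp^{1/2-1/d}/\sqrt N$ |

In the one-dimensional setting of [1], the choice $\eta=1$ gives the penalty $L/N$ for networks of any size.

For $d\ge2$, take $L=B=\eta=1$ and $p\approx N^{1-1/d}$. The size alone gives the order $N^{-1/d}\ln N$, and the MC alone gives $N^{-1/d}$. Theorem 1 gives $N^{-2/d+1/d^2}$. In the plane, this is $N^{-3/4}$ in place of $N^{-1/2}$.

## 5 Optimality of the Penalty Term

Let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. Write $\Omega_\eta(\omega)$ for (4) with $\omega(h_j)$ in place of $\omega(g,h_j)$. Concavity is no real restriction, since every MC on $X$ is within a factor of two of its least concave majorant.

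Call a pair $(F,P)$ *admissible* if it satisfies three conditions:

- $F$ has pseudo-dimension at most $p$;
- every $g\in F$ satisfies $0\le g\le\omega(1)$ and $\omega(g,\cdot)\le\omega$;
- $|y|\le\omega(1)$, and $y$ is symmetric and independent of $x$.

Such data follow the model of [1] with target $f=0$. Theorem 1 applies to them with $B=\omega(1)$ and $\sigma_B=0$.

**Theorem 2** *For all $d\ge1$, $1\le p\le N$, $\eta\in[N^{-1/2},1]$ and $\omega$, there is an admissible pair such that, with probability at least $c$, some $g\in F$ satisfies*

$$R(g)\ge(1+\eta)R_{emp}(g)+c\,\Omega_\eta(\omega).$$

**Proof.** Put $G=\sup_{g\in F}[R(g)-(1+\eta)R_{emp}(g)]$, and let $\Gamma(p,\eta)$ be the supremum of $EG$ over admissible pairs. It is nondecreasing in $p$ and nonincreasing in $\eta$. We first show that $\Gamma(p,\eta)\ge c\,\Omega_\eta(\omega)$.

We use the following fact. Let $Y$ be a sum of independent symmetric variables with values in $\{-1,0,1\}$, and suppose that $v=EY^2\ge1$. Then $EY^4\le v+3v^2\le4v^2$, so Hölder's inequality gives

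$$E|Y|\ge\sqrt v/2.\tag{13}$$

**Case 1: $p\le k$.** Take $p$ binary trees of depth $J+1$. Together they have $2^jp$ nodes at depth $j$. Put $r_j=(4^jp)^{-1/d}/4$.

Assign a point $x_\nu\in X$ to each node $\nu$ of depth at least one, in order of depth. Keep each new point at distance greater than $2r_j$ from every earlier point of depth $j$. This is possible because the excluded volume is at most $\sum_{j=1}^{J+1}2^jp(4r_j)^d<1$. Choose one more point $x_*$ by the same rule.

For a node of depth $j$, put $\phi_\nu(x)=\omega\big((r_j-|x-x_\nu|)_+\big)$. These functions have disjoint supports. Let $F$ consist of the sums of $\phi_\nu$ along one path from the root to a leaf in each tree. Such a sum is also a maximum, so its MC is at most $\omega$ by sub-additivity.

The value of $g\in F$ at a point depends only on whether a single node is selected. Two nodes of one tree never show all four selection patterns. Thus $F$ has pseudo-dimension at most $p$.

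Let $y=0$ and $\lambda=1/(16\eta^2)$. Give each $x_\nu$ the mass $\lambda/N=1/(16k)$. There are at most $4k$ nodes, and the remaining mass is put at $x_*$. Let $n'$ and $n''$ be the sample counts at two siblings. We claim that

$$\lambda-(1+\eta)E\min\{n',n''\}\ge\frac1{50\eta}.\tag{14}$$

If $2\lambda\ge1$, then (13) applied to $n'-n''$ gives $E\min\{n',n''\}\le\lambda-\sqrt{2\lambda}/4$. The left side of (14) is then at least $(\sqrt2-1)/(16\eta)$.

If $2\lambda<1$, then $E\min\{n',n''\}\le E[n'n'']\le\lambda^2$ and $(1+\eta)\lambda\le1/2+\sqrt8/16<0.68$. The left side is then at least $0.32\lambda$. This proves (14).

In each tree, follow the child with the smaller count at every step, breaking ties by a fixed rule. Given all counts at smaller depths, the sibling pairs at the next depth are identically distributed. Hence the count at each selected node has mean $E\min\{n',n''\}$, and

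$$\Gamma(p,\eta)\ge\frac p{50\eta N}\sum_{j=1}^{J+1}\omega(r_j).$$

Extend the notation $h_j=(2^jp)^{-1/d}$ to all $j\ge0$. Then $r_j\ge h_{2j-2}/16$. By concavity and monotonicity, the last sum is at least $\frac1{32}\sum_{j=0}^J\omega(h_j)$. This settles Case 1.

**Case 2: $p>k$.** By monotonicity, $\Gamma(p,\eta)$ is at least $\Gamma(\lfloor k\rfloor,\eta)$ and at least $\Gamma(p,\sqrt{p/N})$. Case 1 therefore gives

$$\Gamma(p,\eta)\ge c\Lambda,\qquad\Lambda=\eta\,\omega(h_0)+\sqrt{p/N}\,\omega(p^{-1/d}).\tag{15}$$

If $d\ge3$, then $\Omega_\eta(\omega)\le C\Lambda$, as in the proof of Corollary 1. The same holds if $p<4$, since then $J\le1$. So let $d\le2$ and $p\ge4$.

Put $\psi_j(h)=\min\{h/h_j,1\}$. Interpolate $\omega$ linearly at $0,h_J,\dots,h_0$, and continue it as a constant beyond $h_0$. By concavity, the resulting function is at most $\omega$ and equals $\sum_jb_j\psi_j$ with $b_j\ge0$.

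Let $\kappa_j=1$ for $d=1$ and $\kappa_j=\sqrt{J-j+1}$ for $d=2$. Direct summation in (4) gives $\Omega_\eta(\psi_j)\le C\kappa_j\sqrt{t_j/N}$. Hence

$$\Omega_\eta(\omega)\le C\sum_jb_j\kappa_j\sqrt{t_j/N}.\tag{16}$$

Let $H_j$ be the class of $(1/h_j)$-Lipschitz functions from $X$ to $[0,1]$. For independent uniform points $z_1,\dots,z_p$, we claim that

$$E\sup_{u\in H_j}\sum_{i=1}^ps_iu(z_i)\ge c\,\kappa_j\sqrt{p\,t_j}.\tag{17}$$

First consider $l\ge1$ uniform points and the 1-Lipschitz functions into $[0,1]$. The constant functions show that the expected supremum is at least $c\sqrt l$. For $d=2$ it is at least $c\sqrt{l\ln(el)}$. Indeed, the theorem of Ajtai, Komlós and Tusnády [12, 13] states that the optimal matching between two independent uniform samples of size $l$ in the square has expected length at least $c\sqrt{l\ln l}$. By Kantorovich duality and symmetrization, this expected length is at most twice the expected supremum.

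Now choose at least $t_j/9$ cubes of side $h_j$ in $X$, at mutual distances at least $h_j$. Members of $H_j$ can be prescribed independently on these cubes, by Lipschitz extension and clipping. The number of points in each cube is binomial with mean $p/t_j\ge2^{J-j}$. By the Paley–Zygmund inequality, it is at least half of its mean with probability at least $1/8$. Rescaling each cube and summing proves (17).

The members of the Minkowski sum $H=\sum_jb_jH_j$ have MC at most $\omega$ and values in $[0,\omega(h_0)]$. By (16) and (17), we can fix $z_1,\dots,z_p$ so that

$$E\sup_{u\in H}\sum_{i=1}^ps_iu(z_i)\ge c\sqrt{pN}\,\Omega_\eta(\omega).\tag{18}$$

Let $I$ be piecewise multilinear interpolation on the regular grid with $\lfloor p^{1/d}\rfloor$ nodes per side. Its mesh $\mu$ is at most $3p^{-1/d}$, and $\|u-Iu\|_\infty\le\omega(\mu)$ for $u\in H$. For $h\le\mu$ we have $\omega(Iu,h)\le d\,h\,\omega(\mu)/\mu\le2\omega(h)$. For $h\ge\mu$ we have $\omega(Iu,h)\le\omega(h)+2\omega(\mu)\le3\omega(h)$. Thus the class $F=\{Iu/3:u\in H\}$ has MC at most $\omega$ and lies in a linear space of dimension at most $p$.

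Let $x=z_i$ with $i$ uniform on $\{1,\dots,p\}$, and let $y=\pm\omega(h_0)$ with an independent uniform sign. Let $Y_i$ be the sum of the signs observed with index $i$. For $g\in F$,
$$R(g)-R_{emp}(g)=\frac1N\sum_{i=1}^pY_i\,g(z_i),\qquad R_{emp}(g)\le2\omega(h_0).$$
The vector $(Y_i)$ has the same law as $(s_i|Y_i|)$, and $E|Y_i|\ge\frac12\sqrt{N/p}$ by (13). Jensen's inequality and (18) give

$$\Gamma(p,\eta)\ge\frac{c\sqrt{pN}\,\Omega_\eta(\omega)-p\,\omega(\mu)}{6\sqrt{pN}}-2\eta\,\omega(h_0)\ge c\,\Omega_\eta(\omega)-C\Lambda.$$

Together with (15), this settles Case 2.

It remains to pass from the mean to a probability. Choose an admissible pair with $EG\ge c\,\Omega_\eta(\omega)$. Concavity gives $m\,\omega(h_0)\ge\omega(1)$, and for $d=2$ it also gives $2^{J/2}\omega(h_J)\ge\omega(h_0)$. Hence $\omega(1)/(\eta N)\le\Omega_\eta(\omega)$ in all cases.

Theorem 1 now shows that $\Pr\{G>C\,\Omega_\eta(\omega)\ln(e/\delta)\}\le\delta$ for all $\delta\in(0,1)$. Thus $EG_+^2\le C\,\Omega_\eta(\omega)^2$. The Paley–Zygmund inequality, applied to $G_+$, proves the theorem. □

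Consequently, at any fixed and sufficiently high confidence level, no distribution-free bound based on the size and the MC can have a penalty of smaller order than (4). This is true separately for each modulus and each multiplier $1+\eta$.

## 6 Conclusion

We have found the optimal order of the penalty in risk bounds which use the modulus of continuity of a trained function together with the size of its network. The relevant scales lie between $p^{-1/d}$ and $(\eta^2N)^{-1/d}$. The bound holds in every dimension and for every learning algorithm. It removes the non-vanishing term from the bound of Koo and Kil, and it can be smaller by a power of $N$ than the best bound based on the size alone or on the modulus alone.

The absolute constants have not been optimized, and the criterion has not been tested by simulation. The optimality is a worst-case statement over networks and distributions. Bounds which use local smoothness [7, 8] or isoperimetry [9] draw on further information and can be smaller in particular problems.
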